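# Sharp Budget Extrapolation for Expected Hypervolume Maximizers on Full-Dimensional Subanalytic Pareto Fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator is fine-tuned once and then sampled many times. Hypervolume Fine-Tuning (HVFT) trains it to maximize the expected hypervolume of $n$ samples, but a user may later draw $N\gg n$. We determine how far this objective extrapolates. We fix the number $M$ of objectives and the Pareto front, let $n\to\infty$, and divide the hypervolume regret of $N$ samples from the size-$n$ maximizer by that of the best i.i.d. sampler for budget $N$.

For every subanalytic front of dimension $M-1$ above the reference point, the ratio tends to one for $n\le N\le n^\theta$ whenever $\theta<M/(M-1)$. This exponent cannot be increased, even for convex attainable sets. For smooth fronts with nonzero slopes that cross the reference hyperplanes transversally, the ratio tends to one if and only if $N=o(n^2)$.

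Both limits come from thin boundary layers. If a subanalytic front is analytic with nonzero slopes on a neighborhood of its evaluated part, then training with a slightly lower reference point and $n=O((\log N)^M)$ gives ratio at most $1+\xi$, for any fixed $\xi>0$. The upper bounds transfer to exact HVFT iterates with a small KL penalty, under a small-ball condition on the pretrained model.

## 1 Introduction

Fine-tuning amortizes the cost of multi-objective design: once a generator is trained, candidates can be drawn in whatever number a screening campaign allows. Guevara et al. (2026) train such a generator by maximizing the expected hypervolume of $n$ independent samples. Their method, HVFT, rewards a candidate for its contribution against $n-1$ others. These rewards become sparser and more expensive as $n$ grows, so small $n$ is attractive.

Their experiments train with $n=10$ and find gains on sets of 100 samples. Their theory shows convergence to the regularized optimum at the training size, and does not address larger budgets. Such transfer is not automatic. The size-$n$ objective is barely sensitive to features finer than the spacing of $n$ samples, and those features decide the value of further samples. For example, a distribution with a large multiple of $n$ atoms can be nearly optimal at size $n$, yet it stops improving once all its atoms have been drawn.

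This leads to the question we study:

> *For which sampling budgets $N$ is a generator trained at set size $n$ as good as one trained for $N$?*

We answer it by proving a rigidity property. A maximizer equalizes the marginal hypervolume reward across its support. On a smooth piece of the front, this condition determines its coverage probabilities far below the sample spacing, whatever happens on the rest of the front. Extrapolation is then limited only by layers near edges and singularities, whose volume we can control.

Our contributions, for a fixed front and $n\to\infty$, are the following.

- **A universal exponent.** On every full-dimensional subanalytic front, the size-$n$ maximizer is asymptotically optimal up to $N=n^\theta$ for each $\theta<M/(M-1)$. This fails on some such front for each $\theta>M/(M-1)$ (Theorem 1).
- **A square law.** On smooth transversal fronts, it is asymptotically optimal exactly when $N=o(n^2)$ (Theorem 2).
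- **Polylogarithmic set sizes.** If the front continues analytically, with nonzero slopes, beyond the evaluated region, a lower training reference point makes $n=O((\log N)^M)$ sufficient for a factor $1+\xi$ (Theorem 3).

## 2 Related work

We first review work on training and sampling budgets, then the asymptotic theory of optimal samplers, and finally the sources of our techniques.

**Set-level fine-tuning.** Guevara et al. (2026) introduce the objective studied here and optimize it through Flow Density Control (De Santi et al., 2025). We use their coverage representation, first variation and convergence theorem. For a scalar reward, Li et al. (2026) address the mismatch between training and deployment budgets by estimating best-of-$N$ gradients from small groups. We keep the small-group objective unchanged and study its maximizer.

**Asymptotically optimal sets and samplers.**

*Hypervolume.* Auger et al. (2009) derive the limiting density of optimal finite sets for two objectives, which is the function $\phi$ below when $M=2$. Shang et al. (2021) study line and plane fronts with three objectives. Zhang (2024) bounds the regret of random scalarizations and gives a worst-case lower bound of order $N^{-1/(M-1)}$.

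*Random approximation.* Optimal sampling densities are classical for random quantizers (Zador, 1982; Cohort, 2004) and random polytopes (Schütt and Werner, 2003). Molchanov and Zuyev (2000) give first-order conditions and high-intensity limits for optimal Poisson intensities. Our formula for the optimal regret is the hypervolume analogue of these results.

*Positioning.* Those works evaluate a fixed density, or an optimizer at its own budget. We evaluate the optimizer for one budget at a polynomially or superpolynomially larger one. A weak limit of the optimizers does not determine this behavior.

**Methodological foundations.** Our exponential weights follow Combes and Thomas (1973), and we expand them by the Hlawka–Zaremba identity from discrepancy theory. Iterating on shrinking complex domains to obtain exponentially small errors is the method of Neishtadt (1984). The sublevel sets of our function $V$ play the role of the wet part of Bárány and Larman (1988). Bounding derivatives through their signs comes from the work of Yomdin and Gromov (see Gromov, 1987).

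## 3 Budget Extrapolation

Let $\mathbf r:\mathcal X\to\mathbb R^M$ be a continuous objective map on a compact metric space, with $M\ge2$, and put $d=M-1$. We place the reference point at $0$ and scale the objectives to be at most $1$. A generator is identified with the law $p$ of its objective vector on $Y=\mathbf r(\mathcal X)$. We write $\preceq$ for the coordinatewise order, $[u,y]$ for a box, and $u=(u',u_M)$ with $u'\in\mathbb R^d$.

### 3.1 Hypervolume regret

The dominated region is $K=\bigcup_{y\in Y}[0,y]\subseteq[0,1]^M$. For a measure $\mu$, let $S_\mu(u)=\mu\{y:y\succeq u\}$. If $F_N(p)$ is the expected hypervolume of $N$ independent samples, their regret is

$$
\operatorname{Reg}_N(p):=\operatorname{vol}K-F_N(p)=\int_K(1-S_p(u))^N\,du .
$$

Let $p_n^\star$ be any maximizer of $F_n$. One exists by weak compactness. Write $\operatorname{Reg}_N^\star=\operatorname{Reg}_N(p_N^\star)$. We compare $\operatorname{Reg}_N(p_n^\star)$ with $\operatorname{Reg}_N^\star$ for $N\ge n$.

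Let $K'=\{u':u\in K\}$ and $G(x)=\max\{t:(x,t)\in K\}$. The function $G$ is nonincreasing. With slopes $\nu_i=-\partial_iG$ for $i\le d$ and $\nu_M=1$, define

$$
\phi=\Big(\prod_{i=1}^M\nu_i\Big)^{1/M},\qquad \Omega=\int_{K'}\phi,\qquad \gamma=(d!)^{1/d}\,\Gamma(1+1/d).
$$

The AM–GM inequality gives $\Omega\le1$.

### 3.2 The universal exponent

Our first result assumes that $K$ is subanalytic. This holds when $\mathcal X$ is a box and $\mathbf r$ is real analytic, or continuous and piecewise polynomial. In this class, $\Omega>0$ means that the Pareto front of $K$ has dimension $d$. The front may be nonconvex, disconnected or singular, and the reference point may be far from it.

**Theorem 1 (Universal extrapolation exponent).**

*(a) Let $K$ be subanalytic with $\Omega>0$, and let $1\le\theta<M/(M-1)$. As $n\to\infty$, uniformly in $N\ge n$,*

$$
\operatorname{Reg}_N(p_n^\star)=(1+o(1))\,\gamma\,\Omega^{M/d}N^{-1/d}+o(n^{-\theta/d}).
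$$

*In particular, $\operatorname{Reg}_N(p_n^\star)/\operatorname{Reg}_N^\star\to1$ uniformly for $n\le N\le n^\theta$.*

*(b) For every $\theta>M/(M-1)$ there is an integer $m$ such that, for $K=\{u\succeq0:\sum_iu_i^m\le1\}$, this ratio tends to infinity at $N=\lceil n^\theta\rceil$.*

### 3.3 The square law

Call the front *smooth and transversal* if $K=\{u\succeq0:\Theta(u)\le0\}$ for some $\Theta\in C^\infty(\mathbb R^M)$ with $\Theta(0)<0$ and $\partial_i\Theta>0$ on $K$ for all $i$. The linear front $\sum_i u_i=1$ is an example.

**Theorem 2 (Square law).** *For a smooth transversal front there is $c>0$ with the following property. For every $\xi>0$ there is $C_\xi$ such that, for all sufficiently large $n$ and all $N\ge n$,*

$$
(1-\xi)\operatorname{Reg}_N^\star+c\,n^{-2/d}\;\le\;\operatorname{Reg}_N(p_n^\star)\;\le\;(1+\xi)\operatorname{Reg}_N^\star+C_\xi\,n^{-2/d}.
$$

*Moreover, $\operatorname{Reg}_N^\star\sim\gamma\Omega^{M/d}N^{-1/d}$. Hence the regret ratio tends to one if and only if $N=o(n^2)$, and it is bounded if and only if $N=O(n^2)$.*

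### 3.4 Moving the reference point

Both lower bounds arise because $p_n^\star$ leaves an empty strip next to a reference hyperplane. Training with a lower reference point can move this strip out of the evaluated region.

Keep the training reference at $0$ and evaluate at a reference point $\mathbf r^{\rm ev}$ with positive coordinates. Put $K^{\rm ev}=\{u\in K:u\succeq\mathbf r^{\rm ev}\}$ and $\operatorname{Reg}^{\rm ev}_N(p)=\int_{K^{\rm ev}}(1-S_p)^N$. Let $\Omega^{\rm ev}$ be the integral of $\phi$ over the projection $(K^{\rm ev})'$.

**Theorem 3 (Polylogarithmic set size).** *Let $K$ be subanalytic and $\operatorname{vol}K^{\rm ev}>0$. Suppose $G$ is defined and real analytic, with negative first partial derivatives, on an open subset of $\mathbb R^d$ containing $(K^{\rm ev})'$. For every $\xi>0$ there is $c_\xi>0$ such that, for all sufficiently large $n$,*

$$
\operatorname{Reg}^{\rm ev}_N(p_n^\star)\le(1+\xi)\Big(\frac{\Omega}{\Omega^{\rm ev}}\Big)^{1/d}\min_p\operatorname{Reg}^{\rm ev}_N(p)
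\qquad\text{for all } n\le N\le\exp(c_\xi n^{1/M}).
$$

As the training reference approaches $\mathbf r^{\rm ev}$ from below, $\Omega/\Omega^{\rm ev}\to1$ by dominated convergence. A small fixed offset and $n=O((\log N)^M)$ therefore achieve any prescribed ratio above one.

### 3.5 Approximate maximizers and HVFT

The upper bounds do not require exact maximization.

**Proposition 1 (Stability).** *For any $K$, any $N\ge n\ge2$, any $\xi\in(0,1]$ and any $p$,*

$$
\operatorname{Reg}_N(p)\le e^\xi\operatorname{Reg}_N(p_n^\star)+11\Big(\frac N{\xi n}\Big)^2\big(F_n(p_n^\star)-F_n(p)\big).
$$

*The same inequality holds with $\operatorname{Reg}^{\rm ev}_N$ on both sides.*

**Corollary 1 (Exact HVFT iterates).** *Suppose the pretrained model satisfies $S_{p_0}(y-t\mathbf 1)\ge t^a$ for a fixed $a$, all $y\in K$ and all $t\in(0,1/2]$. Run the exact HVFT update with set size $2\le n\le N$, KL coefficient $\alpha=n^2N^{-2-1/d}/\log^2N$ and step size $(n(n-1)/4+\alpha)^{-1}$. As $N\to\infty$, every iterate $p^{(k)}$ with $k\ge2n^2\alpha^{-1}\log(n/\alpha)$ satisfies*

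$$
\operatorname{Reg}_N(p^{(k)})\le(1+o(1))\operatorname{Reg}_N(p_n^\star)+o(N^{-1/d}),
$$

*and likewise for $\operatorname{Reg}_N^{\rm ev}$.*

The condition on $p_0$ holds for Lipschitz objectives on a box when the pretrained density is bounded below. All proofs are in Appendix A.

## 4 Discussion

The theorems give the following training sizes for a target budget $N$.

| Setting | Training size | Regret ratio | Sharpness |
|---|---|---|---|
| Full-dimensional subanalytic front | $N^{(M-1)/M+\epsilon}$ | $1+o(1)$ | Exponent optimal over the class |
| Smooth transversal front | $n/\sqrt N\to\infty$ | $1+o(1)$ | Necessary on every such front |
| Theorem 3, small reference offset | $O((\log N)^M)$ | $1+\xi$ | Not determined |

These results are asymptotic, with constants depending on $M$ and the front. They do not certify a particular choice such as $n=10$, and they do not cover finite or lower-dimensional fronts. Corollary 1 concerns exact distributional updates. It does not account for Monte Carlo or parameterization error, and the accuracy that Proposition 1 asks for increases with $N/n$. We leave open the endpoint $\theta=M/(M-1)$ for $M\ge3$, and whether a bounded $n$ suffices in Theorem 3.

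## 5 Conclusion

On full-dimensional subanalytic fronts, maximizing the expected hypervolume of $n$ samples gives a generator that is asymptotically optimal for polynomially larger budgets, with sharp exponent $M/(M-1)$. On smooth transversal fronts the threshold is exactly quadratic. When the front continues analytically past the evaluated region, a lower training reference point reduces the required set size to a power of $\log N$.

## Appendix A: Theory

Appendix A.1 identifies the length scale of a maximizer. Appendix A.2 proves the local rigidity estimate on which all three theorems rest. Appendix A.3 bounds the region of a subanalytic set where that estimate is unavailable, and Appendix A.4 exhibits the empty strips. Appendices A.5 and A.6 complete the proofs.

Throughout, $|\cdot|$ is the $\ell_1$ norm and $e_i$ is a coordinate vector. Positive constants $c,C$ may change from line to line and never depend on $n$ or $N$. The *cap* of $u$ is $\{y\in K:y\succeq u\}$. Put

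$$
w(s)=(1-s/n)_+^{\,n-1},\qquad s_z=|z|^d/d!,\qquad \kappa=\gamma/d .
$$

For $n\ge4$ and $s,t\ge0$,

$$
1-s\le w(s)\le e^{-s/2},\qquad |w'(s+t)|\le e^{-t/2}|w'(s)|. \tag{1}
$$

Direct integration gives $\int_0^\infty e^{-t^d/d!}dt=\gamma$ and

$$
\int_{\mathbb R_+^M}e^{-s_z}dz=\int_0^\infty\frac{t^d}{d!}e^{-t^d/d!}dt=\kappa,\qquad \int_{\mathbb R_+^M}s_ze^{-s_z}dz=\frac{M\kappa}d. \tag{2}
$$

### A.1 The equilibrium condition and its length scale

Let $\pi=np_n^\star$ and $\Phi_\pi(y)=\int_{[0,y]}w(S_\pi)$. By Proposition 1 of Guevara et al. (2026), the first variation of $F_n$ is $n$ times the expected contribution against $n-1$ samples. At $p_n^\star$ this equals $n\Phi_\pi$.

Perturbing toward point masses shows that $\Phi_\pi\le\int\Phi_\pi\,dp_n^\star$ on $Y$, and hence on $K$. Define $\delta\ge0$ by $\kappa\delta^M=\int\Phi_\pi\,dp_n^\star$. Then

$$
\Phi_\pi\le\kappa\delta^M\text{ on }K,\ \text{with equality $\pi$-a.e.},\qquad n\kappa\delta^M=\int_KS_\pi\,w(S_\pi). \tag{3}
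$$

For $u\in K$, let $V(u)=\max_{y\in K}\operatorname{vol}[u,y]$. Since $w(S_\pi)$ is nondecreasing in $u$,

$$
w(S_\pi(u))\,V(u)\le\kappa\delta^M. \tag{4}
$$

**Lemma 1 (Length scale).** *Under the hypotheses of any of the three theorems, $cn^{-1/d}\le\delta\le Cn^{-1/d}$ for large $n$. For $\rho\ge\delta$,*

$$
\int_{\{V>\rho^M\}}w(S_\pi)^{3/4}\le C\delta\,(\delta/\rho)^{1/2}. \tag{5}
$$

*Proof.* In each case there is a ball on which $G$ is $C^1$ with slopes in $[c,C]$. For points $y$ of the graph over a smaller ball and for small $t>0$, the cap of $y-t\mathbf 1$ has diameter $O(t)$. So at least $ct^{-d}$ such caps are disjoint. If $t^M\ge2\kappa\delta^M$, each has $\pi$-mass at least $1/2$, by (4) and (1). The total mass is $n$, so $\delta\ge cn^{-1/d}$. In particular $\delta>0$, and by (3) $\pi$ is concentrated on $K$.

On each line parallel to $\mathbf 1$, the set $\{V\le t^M\}$ has length $O(t)$. Thus $\operatorname{vol}\{V\le t^M\}\le Ct$. Summing (4) over dyadic ranges of $V$ gives (5), because $3M/4\ge3/2$. Finally, $sw(s)\le Cw(s)^{3/4}$. Hence (3), split at $V=\delta^M$, yields $n\delta^M\le C\delta$. ∎

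### A.2 Local rigidity

In this subsection we use rescaled coordinates, and unsubscripted constants depend only on $M$.

A *normalized equilibrium* consists of a point $b\preceq0$, a compact set $K\ni0$ that is a union of boxes $[b,y]$, and a measure $\pi$ of mass $n$ on $K$. With $\Phi_\mu(y)=\int_{[b,y]}w(S_\mu)$, we require $\Phi_\pi\le\kappa$ on $K$, with equality $\pi$-a.e. Put $r=\min_i|b_i|$.

The equilibrium is *$(R,\varepsilon,\eta)$-flat* if there is a function $g$ with the following properties.

- It is holomorphic on $\{x\in\mathbb C^d:|x|<100R\}$ and real at real points.
- It satisfies $|g(0)|\le\eta$ and $|\partial_ig+1|\le\varepsilon$ for all $i$.
- With $h(u)=g(u')-u_M$, every $u\succeq b$ with $|u|<100R$ satisfies

$$
h(u)\ge0\ \Longrightarrow\ u\in K\ \Longrightarrow\ h(u)\ge-\eta .
$$

No regularity is assumed outside this ball.

**Proposition 2 (Local rigidity).** *Let $c_1=1/(d(M+2))$. There is $c_0=c_0(M)>0$ such that every $\xi>0$ admits $\varepsilon>0$ and $C_\xi$ with the following property. Suppose a normalized equilibrium is $(R,\varepsilon,\eta)$-flat, $1/\varepsilon\le R\le n$, and*

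$$
E:=n\eta+n(1+\operatorname{vol}K)\,e^{-c_0R^{d/M}}+e^{-c_0r}\le2 .
$$

*Then $S(t)=S_\pi(-te_M)$ satisfies, for every $N\ge n$,*

$$
\Big|\int_0^{|b_M|}\Big(1-\frac{S(t)}n\Big)^Ndt-\gamma\Big(\frac nN\Big)^{1/d}\Big|\le\xi\Big(\frac nN\Big)^{1/d}+C_\xi E^{c_1},
$$

$$
\Big|\int_0^{|b_M|}S(t)\,w(S(t))\,dt-\kappa\Big|\le\xi+C_\xi E^{c_1}.
$$

The next three lemmas assume these hypotheses, with $\varepsilon\le1/10$ small in terms of $M$. In particular, $R$ and $n$ are large and $\eta\le1$.

A *comparison measure* $q$ is the image of $\psi(x)\,dx$ on $\{x\in\mathbb R^d:|x|\le20R\}$ under $x\mapsto(x,g(x))$, restricted to $\{y\succeq b\}$, where $1/2\le\psi\le2$. It is concentrated on $K$. The restriction does not affect $S_q(u)$ for $u\succeq b$.

**Lemma 2 (Growth).** *Let $\mu$ be $\pi$ or a comparison measure. If $b\preceq u\preceq v\in K$ and $|v|\le R$, then*

$$
S_\mu(u)-S_\mu(v)\ge c\min\{|v-u|,R\}-C .
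$$

*Proof.* Along an increasing segment in the ball, $h$ decreases at a rate between $1-\varepsilon$ and $1+\varepsilon$. If $z\succeq b$, $|z|\le10R$ and $y$ is in the cap of $z$, the segment from $z$ to $y$ lies in $K$. So it cannot leave the ball, and

$$
|y-z|\le2(h(z)+1). \tag{6}
$$

Define $H$ by $(H/2M)^M=2\kappa$. If also $h(z)=H$, then $h\ge0$ on the cube $[z,z+\frac H{2M}\mathbf 1]$, so this cube lies in $K$. The bound $\Phi_\pi\le\kappa$ at its top corner gives $w(S_\pi(z))\le1/2$, and so $S_\pi(z)\ge1/2$. The graph of $g$ over the cube's base dominates $z$, so $S_q(z)\ge c$ as well.

By monotonicity we may assume $|v-u|\le R$. Choose $i$ with $v_i-u_i\ge|v-u|/M$, and choose $j\ne i$. For each integer $k\ge0$ with $3(k+1)(H+1)\le v_i-u_i$, the point $u+3k(H+1)e_i$ has $h\ge H$. Raise its $j$th coordinate until $h=H$, obtaining $z^k$ with $|z^k|\le5R$. By (6), the caps of the $z^k$ are disjoint and lie in $\{y\succeq u,\ y_i<v_i\}$. Adding their masses proves the claim. ∎

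We next construct a smooth measure that satisfies the equilibrium equation up to an exponentially small error.

**Lemma 3 (Approximate equilibrium).** *There is a comparison measure $q$ with the following properties, where $E_0=\eta+(1+\operatorname{vol}K)e^{-cR^{d/M}}$.*

1. *$S_q((0,g(0))-z)=(1+O(\varepsilon))s_z$ if $z\succeq0$, $|z|\le R^{1/M}$ and the argument dominates $b$.*
2. *$\Phi_q(y)\le\kappa+CE_0$ for $y\in K$ with $|y|\le R/4$.*
3. *$\Phi_q(y)\ge\kappa-CE_0-Ce^{-c(r-|y|)_+}$ for $y\in\operatorname{supp}q$ with $|y|\le R/4$.*

*Proof.* **Complex extension.** Put $L=R^{1/M}$. Take $x\in\mathbb C^d$ with $|x|<50R$, $z\in\mathbb R^M_+$ with $|z|\le L$, and $\omega\in\mathbb R^d_+$ with $|\omega|=1$. The map

$$
\tau\mapsto\tau+g(x-z'+\tau\omega)-g(x)+z_M
$$

is an $\varepsilon$-contraction of the complex disc with center $|z|$ and radius $3\varepsilon|z|$. Its fixed point $\tau=\tau(x,z,\omega)$ is holomorphic in $x$ and real for real $x$. With $d\omega$ the uniform probability measure, define

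$$
\mathcal S[\psi](x,z)=\frac1{(d-1)!}\int\!\!\int_0^1\tau^d\,\psi(x-z'+t\tau\omega)\,t^{d-1}\,dt\,d\omega,
$$

$$
\Psi[\psi](x)=\int_{z\succeq0,\ |z|\le L}w\big(\mathcal S[\psi](x,z)\big)\,dz .
$$

These expressions use $\psi$ only within distance $3L$ of $x$. For real $x$, polar coordinates at $x-z'$ show that $\mathcal S[\psi](x,z)$ is the $\psi$-mass of the graph points dominating $(x,g(x))-z$.

For complex arguments we read $w$ as the polynomial $(1-\zeta/n)^{n-1}$. This agrees with $w$ on the real arguments that occur, which are at most $2L^d\le n$. If $0\le s\le n$ and $|\zeta-s|\le s/4$, then $|1-\zeta/n|\le1-3s/(4n)$, so $|w'(\zeta)|,|w''(\zeta)|\le e^{-s/2}$. Also $w(s)$ and $-w'(s)$ both equal $e^{-s}+O(e^{-s/4}/n)$. Hence, when $\zeta=(1+O(\varepsilon))s$,

$$
w(\zeta)=e^{-s}+O(\varepsilon e^{-s/4}),\qquad w'(\zeta)=-e^{-s}+O(\varepsilon e^{-s/4}). \tag{7}
$$

**Iteration.** Fix a large constant $A$ and let $U_k=\{x\in\mathbb C^d:|x|<50R-kAL\}$. Define holomorphic functions, real at real points, by

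$$
\psi_0=1,\qquad \psi_{k+1}=\psi_k+\frac d{M\kappa}\big(\Psi[\psi_k]-\kappa\big)\quad\text{on }U_{k+1}.
$$

Let $\vartheta_k=\psi_k-\psi_{k-1}$ and $D_k=\sup_{U_k}|\vartheta_k|$. By (2) and (7), $D_1\le C\varepsilon$. We show by induction that $D_{k+1}\le D_k/2$.

The induction hypothesis gives $|\psi_j-1|\le2D_1$ for $j\le k$, so $\mathcal S[\psi_j]=(1+O(\varepsilon))s_z$. For $x\in U_{k+1}$ and $|\tilde x-x|\le3L$, the Schwarz lemma gives $|\vartheta_k(\tilde x)-\vartheta_k(x)|\le6D_k/A$. Therefore

$$
\mathcal S[\vartheta_k](x,z)=s_z\big(\vartheta_k(x)+O((\varepsilon+1/A)D_k)\big).
$$

Integrate $w'$ along the segment from $\mathcal S[\psi_{k-1}]$ to $\mathcal S[\psi_k]$. By (7) and (2),

$$
\Psi[\psi_k](x)-\Psi[\psi_{k-1}](x)=-\frac{M\kappa}d\,\vartheta_k(x)+O((\varepsilon+1/A)D_k).
$$

Since $\vartheta_{k+1}=\vartheta_k+\frac d{M\kappa}(\Psi[\psi_k]-\Psi[\psi_{k-1}])$, the leading terms cancel. The induction closes for large $A$ and small $\varepsilon$.

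Take $\psi=\psi_k$ with $k=\lfloor R/(AL)\rfloor$. On $\{|x|\le20R\}$ we then have $\psi=1+O(\varepsilon)$ and

$$
|\Psi[\psi]-\kappa|\le C2^{-k}\le Ce^{-cR^{d/M}}. \tag{8}
$$

Let $q$ be the corresponding comparison measure. Property 1 follows.

**The potential of $q$.** Let $\bar y=(x,g(x))\succeq b$ with $|\bar y|\le R$, and write

$$
\Phi_q(\bar y)=\int_{0\preceq z\preceq\bar y-b}w(S_q(\bar y-z))\,dz .
$$

For $|z|\le R$, the graph dominates $\bar y-z$ over a simplex of side $|z|/2$, so $S_q(\bar y-z)\ge c|z|^d$. The range $L<|z|\le R$ thus contributes at most $Ce^{-cL^d}$. By Lemma 2, the range $|z|>R$ contributes at most $Ce^{-cR}\operatorname{vol}K$.

The range $|z|\le L$ gives $\Psi[\psi](x)$, except that vectors $z\not\preceq\bar y-b$ are omitted. These have $|z|>r-|\bar y|$, so they contribute at most $Ce^{-c(r-|\bar y|)_+}$ to $\Psi[\psi](x)$. With (8), this proves property 3 and the bound $\Phi_q(\bar y)\le\kappa+CE_0$.

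For $y\in K$ with $|y|\le R/4$, put $\bar y=(y',g(y'))$. Then $[b,y]\setminus[b,\bar y]$ lies in a slab of thickness $\eta$. On it, Lemma 2 gives $w(S_q(u))\le Ce^{-c\min\{|y-u|,R\}}$, so its contribution is at most $CE_0$. This proves property 2. ∎

The following lemma is the central step. It shows that $\pi$ is close to $q$ near the origin, although we know little about $\pi$ elsewhere. Let $\Delta=S_\pi-S_q$ and

$$
a(u)=\int_0^1\big|w'\big((1-t)S_q(u)+tS_\pi(u)\big)\big|\,dt,
$$

so that $w(S_q)-w(S_\pi)=a\Delta$.

**Lemma 4 (Weighted energy).** *There is $\beta=\beta(M)>0$ such that, with $\chi(u)=e^{-\beta|u|}$ and $c_0$ small enough,*

$$
\mathcal E:=\int_K\chi\,a\,\Delta^2\le CE .
$$

*Proof.* Consider $I=\int\chi\,(\Phi_q-\Phi_\pi)\,d(\pi-q)$. The equilibrium condition gives

$$
I\le\int\chi(\Phi_q-\kappa)\,d\pi+\int\chi(\kappa-\Phi_q)\,dq .
$$

On $|y|\le R/4$, apply Lemma 3, with $\pi(K)=n$ and $\int\chi^{1/2}dq\le C_\beta$. Elsewhere use $\chi\le e^{-\beta R/4}$ and $0\le\Phi_q\le\operatorname{vol}K$. We obtain $I\le C_\beta E$ when $c_0$ is small in terms of $\beta$.

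For a lower bound, Fubini's theorem gives

$$
I=\int_Ka(u)\Delta(u)\Big(\int_{y\succeq u}\chi\,d(\pi-q)\Big)du .
$$

The weight is a product $\prod_i\chi_i(y_i)$. Substituting $\chi_i(y_i)=\chi_i(u_i)+\int_{u_i}^{y_i}\chi_i'$ and expanding yields

$$
\int_{y\succeq u}\chi\,d(\pi-q)=\chi(u)\Delta(u)+\sum_{\emptyset\ne J\subseteq\{1,\dots,M\}}\int_{\mathbb R_+^J}\partial_J\chi(u+t)\,\Delta(u+t)\,dt .
$$

Here $t$ is supported on the coordinates in $J$, and $|\partial_J\chi|=\beta^{\#J}\chi$ almost everywhere. The first term contributes $\mathcal E$ to $I$. In the others put $v=u+t$. Only $v\in K$ matters, since otherwise $\Delta(v)=0$.

Suppose first that $|v|\le R$ and $|t|\le R$. Lemma 2 for both measures, together with (1), gives $a(u)\le Ce^{-c_2|t|}a(v)$ for some $c_2=c_2(M)>0$. Also $\chi(v)\le e^{\beta|t|}\chi(u)$. Writing $W=\chi a\Delta^2$ and taking $\beta\le\min\{1,c_2/2\}$, we get

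$$
a(u)|\Delta(u)|\,\chi(v)|\Delta(v)|\le Ce^{-c_2|t|/4}\sqrt{W(u)W(u+t)} .
$$

Apply Cauchy–Schwarz in $u$ and then integrate in $t$. These pairs contribute at most $C\beta\mathcal E$ in absolute value, with $C$ independent of $\beta$. Fix $\beta$ so that $C\beta\le1/2$.

For the remaining pairs, we have $|a\Delta|\le1$ and $|\Delta|\le n+CR^d$. If $|v|>R$, then $\chi(v)\le e^{-\beta R/2}\chi(v)^{1/2}$. If $|v|\le R<|t|$, then $|a\Delta|(u)\le Ce^{-cR}$ by Lemma 2. These pairs therefore contribute at most $C(n+R^d)e^{-cR}\operatorname{vol}K\le CE$.

Thus $\mathcal E/2-CE\le I\le CE$. ∎

*Proof of Proposition 2.* If $|b_M|>R$, then $(1,\dots,1,-R/2)\in K$, so $|b_M|\le2\operatorname{vol}K$. Lemma 2 gives $S(t)\ge c\min\{t,R\}-C$. Hence the range $t>R$ contributes $O(E)$ to both integrals, and both integrals are $O(1)$.

We will choose $T$ large and then $\varepsilon$ small in terms of $T$. By the preceding bound, the claims are trivial unless $E$ is below a constant depending on $T$. We may thus assume that it is, and in particular that $r\ge T+1$.

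On $\{u\succeq b:|u|\le T+M\}$, the function $S_q$ is bounded and Lipschitz, with constants depending on $T$. Let $u=-te_M$ with $0\le t\le T$, and put $\lambda=\min\{1,|\Delta(u)|\}$. Since $S_\pi$ is monotone, $|\Delta|\ge\lambda/2$ on a cube of side $c_T\lambda$ with a corner at $u$. We take the cube below $u$ if $\Delta(u)>0$, and above $u$ otherwise. If $\lambda>0$, this cube lies in $K$, and on it

$$
a\Delta^2=|w(S_q)-w(S_\pi)|\,|\Delta|\ge c_T\lambda^2 .
$$

Lemma 4 gives $\lambda^{M+2}\le C_TE$. With property 1 of Lemma 3,

$$
S(t)=(1+O(\varepsilon))\,t^d/d!+O_T\big(E^{1/(M+2)}\big),\qquad0\le t\le T .
$$

Put $\Lambda=N/n\ge1$ and $t_0=C_{T,\varepsilon}E^{c_1}$. For $t_0\le t\le T$, the last error term is at most $\varepsilon t^d$. Since $n\ge1/\varepsilon$, on this interval

$$
(1-S(t)/n)^N=\exp\big(-(1+O_T(\varepsilon))\Lambda t^d/d!\big).
$$

The interval $[0,t_0]$ contributes at most $t_0$. The interval $[T,R]$ contributes at most $\int_T^\infty e^{-c\Lambda t}dt\le Ce^{-cT}\Lambda^{-1/d}$. So the first integral equals

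$$
\big(\gamma+O_T(\varepsilon)+O(e^{-cT})\big)\Lambda^{-1/d}+O(t_0+E).
$$

The same splitting and (2) show that the second equals $\kappa+O_T(\varepsilon)+O(e^{-cT})+O(t_0+E)$. Choose $T$ and then $\varepsilon$ in terms of $\xi$. ∎

**Return to the original coordinates.** Let $y=(x,G(x))$ be a point with positive slopes. The map

$$
u\mapsto\Big(\frac{\nu_i(x)(u_i-y_i)}{\phi(x)\,\delta}\Big)_{i\le M} \tag{9}
$$

has Jacobian $\delta^{-M}$. It turns (3) into a normalized equilibrium of volume at most $\delta^{-M}$, with all slopes equal to one at the origin. If Proposition 2 applies there with error $E(x)$, then

$$
\begin{aligned}
\int_0^{G(x)}(1-S_{p_n^\star}(x,t))^Ndt&=\delta\phi(x)\big[(\gamma\pm\xi)(n/N)^{1/d}\pm C_\xi E(x)^{c_1}\big],\\
\int_0^{G(x)}\big(S_\pi w(S_\pi)\big)(x,t)\,dt&=\delta\phi(x)\big[\kappa\pm\xi\pm C_\xi E(x)^{c_1}\big],
\end{aligned} \tag{10}
$$

where $\pm z$ denotes a quantity of absolute value at most $z$.

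### A.3 The exceptional region of a subanalytic set

Compact subanalytic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the following standard facts (van den Dries and Miller, 1996).

- For each $\ell$, the domain of a definable function has a finite decomposition into cells on which the function is $C^\ell$. The decomposition can be made compatible with finitely many given definable sets.
- Definable maps do not increase dimension, and $\dim(\overline A\setminus A)<\dim A$ for nonempty definable $A$. Definable subsets of $\mathbb R^d$ of dimension below $d$ are null.
- The members of a definable family meet every line in a uniformly bounded number of intervals.

Fix an integer $\ell\ge2$. There is an open definable set $D^0\subseteq K'$, with $\dim(K'\setminus D^0)<d$, on which $G$ is $C^{\ell+1}$ and every partial derivative of order at most $\ell+1$ has locally constant sign in $\{-,0,+\}$. Let $D\subseteq D^0$ be the open set where all slopes are positive. Then $\Omega=\int_D\phi$.

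For $j\in\mathbb Z^d$, put $j_M=0$ and

$$
D^{(j)}=\{x\in D:2^{j_i-1}<\nu_i(x)<2^{j_i+1}\text{ for all }i\},\qquad A_i=2^{\,j_i-(j_1+\dots+j_M)/M}.
$$

These open sets cover $D$, and $\prod_iA_i=1$. In the coordinates $A_iu_i$, all slopes over $D^{(j)}$ lie in $(1/2,2)$. Write $\|u\|_j=\max_iA_i|u_i|$, both in $\mathbb R^M$ and in $\mathbb R^d$.

Let $\mathcal G_\rho$ be the set of $x$ such that, for some $j$, the closed $\|\cdot\|_j$-ball of radius $\rho$ about $x$ lies in $D^{(j)}$. It increases to $D$ as $\rho\downarrow0$.

**Lemma 5 (Exceptional volume).** *For $0<\rho\le1/2$,*

$$
\operatorname{vol}\{u\in K:\ u'\notin\mathcal G_\rho,\ V(u)\le\rho^M\}\le C\rho^{M/d}\log^d(1/\rho).
$$

*Proof.* The set $\{V=0\}$ is null. If $V(u)>0$, any $y$ attaining $V(u)$ is Pareto maximal. No maximal point lies over $D^0\setminus D$, where some slope vanishes locally. So either $y$ lies over $D$, or it belongs to the closure $Z$ of the graph over $K'\setminus D^0$. Note that $\dim Z<d$.

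**Case 1: $y\in Z$.** Then $u\in\tilde K:=\bigcup_{z\in Z}[0,z]\subseteq K$. Let $P$ be the orthogonal projection along $\mathbf 1$. For $v\in P\tilde K$, let $y(v)$ be the top point of $\tilde K$ in the fiber over $v$, and put

$$
\lambda_i(v)=\max\{t:y(v)+te_i\in\tilde K\},\qquad\lambda=\max_i\lambda_i .
$$

For almost every $v$ we have $y(v)\notin Z$, and then $\lambda(v)>0$.

For $0\le t\le\lambda_i(v)$, the point $y(v)+te_i$ is again a top point, so $\lambda_i(v+tPe_i)=\lambda_i(v)-t$. On a line parallel to $Pe_i$, the set $\{0<\lambda_i\le t\}$ therefore consists of boundedly many intervals, each of length $O(t)$. Hence $\operatorname{vol}\{\lambda\le t\}\le Ct$.

Since $V(y(v)-t\mathbf 1)\ge\lambda(v)t^d$, the volume in this case is at most

$$
C\int_{P\tilde K}\min\{1,(\rho^M/\lambda(v))^{1/d}\}\,dv\le C\rho^{M/d}\log(1/\rho).
$$

**Case 2: $y'\in D^{(j)}$.** Let $X_j$ be the set of points $u$ in this case. Stationarity of $\operatorname{vol}[u,y]$ along the graph says that $\nu_i(y')(y_i-u_i)$ is independent of $i$. The numbers $A_i(y_i-u_i)$ thus agree within a factor of four, and their product is $V(u)$. So

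$$
\|y-u\|_j\le4V(u)^{1/M}\le4\rho. \tag{11}
$$

Let $A_k$ be the largest and $A_l$ the smallest of the $A_i$. The function $V^{1/M}$ is nonincreasing along $e_k$, and $V(u-te_k)\ge V(u)(1+t/(y_k-u_k))$. By (11), its derivative along $e_k$ is at most $-A_k/(4M)$ wherever it exists on $X_j$. Its values on $X_j$ are at most $\rho$. Hence $X_j$ meets each line parallel to $e_k$ in length at most $4M\rho/A_k$.

We now bound the projection of $X_j$ along $e_k$. Let $\Gamma_j$ be the graph over $D^{(j)}$ and $Z_j=\overline{\Gamma_j}\setminus\Gamma_j$, so $\dim Z_j<d$. As $u'\notin\mathcal G_\rho$, some point within $\|\cdot\|_j$-distance $5\rho$ of $y'$ is outside $D^{(j)}$. Follow the segment from $y'$ toward that point until it first leaves $D^{(j)}$. The slope bounds show that its lift converges to a point of $Z_j$ within $\|\cdot\|_j$-distance $C\rho$ of $u$.

The projection of $X_j$ is therefore contained in the set obtained from the null projection of $Z_j$ by thickening it inside $[0,1]^d$, successively by $C\rho/A_i$ in each direction $i\ne k$. All intermediate sets belong to definable families, since $2^{j_i}$ and the thickening widths can be treated as real parameters. By the uniform bound on intervals, each thickening adds volume at most $C\rho/A_i$. Thus

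$$
\operatorname{vol}X_j\le C\,\frac\rho{A_k}\min\Big\{1,\frac\rho{A_l}\Big\}.
$$

Using $\min\{1,t\}\le t^{1/d}$ and $A_k^dA_l\ge1$, this is at most $C\rho^{M/d}$. It is also at most $C\rho\,2^{-\|j\|_\infty/M}$, because $A_k^M\ge A_k/A_l\ge2^{\|j\|_\infty}$. Sum the first bound over $\|j\|_\infty\le C\log(1/\rho)$ and the second over the remaining $j$. ∎

### A.4 Empty strips

**Lemma 6 (Uncovered volume).** *Let $K=\{u\succeq0:\sum_iu_i^m\le1\}$ with $m\ge1$, or let the front be smooth and transversal and set $m=1$. For large $n$, $S_\pi$ vanishes on a subset of $K\cap\{u_1\le\delta^{M/(md+1)}\}$ of volume at least $c\,\delta^{M(m+1)/(md+1)}$.*

*Proof.* Define $\tau$ by $\tau^{d+1/m}=\delta^M$, and let $a=c_*\tau^{1/m}$ for a small constant $c_*$. Consider $y\in K$ with $y_1\le a$. In the first case, also require $y_i\ge1/(2M)$ for $i\ge2$.

Let $0\preceq u\preceq y$ with $u_1=y_1$ and $t=|y-u|\ge\tau$. The defining inequality of $K$ has slack at least $ct$ at $u$. We can therefore raise $u_1$ by $ct^{1/m}$ and every other coordinate by $ct$ while staying in $K$. Here we use $y_1\le c_*t^{1/m}$. So $V(u)\ge ct^{d+1/m}$.

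By monotonicity in the first coordinate and (4),

$$
\Phi_\pi(y)\le Cy_1\int_0^\infty\min\{1,(\tau/t)^{d+1/m}\}\,t^{d-1}dt\le Ca\tau^d=Cc_*\delta^M .
$$

For small $c_*$ this is below $\kappa\delta^M$. By (3), these points $y$ carry no $\pi$-mass.

Now take $0\le u_1\le a/2$ and

$$
G(a,u_2,\dots,u_d)<u_M\le G(a/2,u_2,\dots,u_d).
$$

Let $u_2,\dots,u_d$ range over $[1/(2M),1/M]$ in the first case, and over a small fixed interval $[0,c]$ in the second. Then $u\in K$, and every $y$ in its cap is of the kind just excluded. So $S_\pi(u)=0$. The interval for $u_M$ has length at least $ca^m$, so these points have volume at least $ca^{m+1}$. ∎

### A.5 Proofs of the extrapolation theorems

*Proof of Theorem 1.* (a) Choose $\sigma>0$ with $(1-2\sigma)M/d>\theta$. Put $\rho=\delta^{1-2\sigma}$ and $R=\delta^{-\sigma}$, and use Appendix A.3 with a large fixed $\ell$.

**Columns over $\mathcal G_\rho$.** Let $x\in\mathcal G_\rho$, with its class $j$. In the coordinates $A_iu_i$, the slopes lie in $(1/2,2)$ on a cube of radius $\rho$ about $x$, and all derivatives up to order $\ell+1$ have constant sign there.

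A convex or concave function $f$ on $[-t,t]$ satisfies $|f'(0)|\le2\sup|f|/t$. Apply this repeatedly, shrinking the radius by $\rho/(2\ell)$ each time. On the half-size cube, derivatives of order $1\le k\le\ell$ are then bounded by $C\rho^{1-k}$. The cube lies in $K'$ and the slopes exceed $1/2$, so every coordinate of $(x,G(x))$ is at least $\rho/2$ in these units.

The scale factors in (9) are within a factor of four of $A_i/\delta$. After normalization, therefore, $r\ge c\delta^{-2\sigma}$, and the height function has $k$th derivatives $O(\delta^{2\sigma(k-1)})$ on a ball of radius $c\delta^{-2\sigma}$.

Let $Q$ be its Taylor polynomial of degree $\ell-1$ at the origin. On the complex ball of radius $100R$ we have $|\partial_iQ+1|\le C\delta^\sigma$. On the real ball the Taylor error is at most $\eta/2:=C\delta^{\sigma(\ell-2)}$. So $g=Q-\eta/2$ shows $(R,\varepsilon,\eta)$-flatness for any fixed $\varepsilon$ and all large $n$.

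By Lemma 1, $R\le n$, and we can choose $\ell$ so that $E(x)^{c_1}\le\delta^2$ uniformly in $x$. Integrate (10) over $\mathcal G_\rho$. Since $\xi$ is arbitrary and $\int_{\mathcal G_\rho}\phi\to\Omega$, these columns contribute

$$
(1+o(1))\gamma\Omega\,\delta\,(n/N)^{1/d}+o(\delta^2)
$$

to the regret, and $(1+o(1))\kappa\Omega\delta$ to $\int_KS_\pi w(S_\pi)$.

**The other columns.** By Lemma 5, their part with $V\le\rho^M$ has volume $o(\delta^\theta)$. Both integrands are bounded, so this part contributes $o(\delta^\theta)$ to each integral.

Where $V>\rho^M$, (4) gives $w(S_\pi)\le1/2$, so $(1-S_{p_n^\star})^N\le2^{1-N/n}w(S_\pi)$. By (5), this part adds at most $C2^{-N/n}\delta^{1+\sigma}=o(\delta(n/N)^{1/d})$ to the regret. It adds $O(\delta^{1+\sigma})$ to $\int_KS_\pi w(S_\pi)$.

Now (3) reads $n\kappa\delta^M=(1+o(1))\kappa\Omega\delta$, that is,

$$
\delta\sim(\Omega/n)^{1/d}. \tag{12}
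$$

Substituting gives the stated expansion. Its case $N=n$ gives $\operatorname{Reg}^\star_N\sim\gamma\Omega^{M/d}N^{-1/d}$, and the claim about the ratio follows.

(b) Choose $m$ with $M(m+1)/(md+1)<\theta$. By Lemma 6, $\operatorname{Reg}_N(p_n^\star)\ge c\delta^{M(m+1)/(md+1)}$ for every $N$. At $N=\lceil n^\theta\rceil$, part (a) gives $\operatorname{Reg}_N^\star\le C\delta^\theta$. ∎

*Proof of Theorem 2.* By compactness and the implicit function theorem, $\{\Theta\le0\}$ is a subgraph in a ball of fixed radius about each $y=(x,G(x))$, $x\in K'$. The slopes lie in $[c,C]$, and derivatives of each fixed order are uniformly bounded.

Repeat the Taylor approximation above with $R=\delta^{-1/2}$. This gives $|\partial_ig+1|\le C\delta^{1/2}$, $\eta\le C\delta^{\ell/2-1}$ and $r\ge c\min_iy_i/\delta$. For large $\ell$, Proposition 2 applies to every column, with

$$
E(x)^{c_1}\le C\delta^2+Ce^{-c\min_iy_i/\delta}.
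$$

Since $\operatorname{vol}\{x\in K':\min_iy_i\le t\}\le Ct$, we get $\int_{K'}E^{c_1}\le C\delta$.

Integrating the second line of (10) gives (12). Integrating the first line gives

$$
\operatorname{Reg}_N(p_n^\star)=(\gamma\pm\xi)\Omega\,\delta\,(n/N)^{1/d}\pm C_\xi\delta^2 .
$$

This proves the asymptotic formula for $\operatorname{Reg}_N^\star$ and the upper bound.

For the lower bound, integrate (10), with a smaller accuracy parameter, only over columns with $\min_iy_i\ge\sqrt\delta$. They contribute at least $(1-\xi)\operatorname{Reg}_N^\star-C_\xi\delta^3$. The set in Lemma 6 is disjoint from these columns and contributes a further $c\delta^2$. ∎

*Proof of Theorem 3.* The function $G$ extends holomorphically to complex balls of a fixed radius about the points of the compact set $(K^{\rm ev})'$, with uniform bounds. At each such point, let $g$ be the height function after the normalization (9). Then $|\partial_ig(z)+1|\le C\delta|z|$.

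We may thus take $\eta=0$ and $R=c\varepsilon/\delta\le n$. Also $r\ge c/\delta$, because $\mathbf r^{\rm ev}$ has positive coordinates. By Lemma 1, $E(x)\le\exp(-c'_\xi n^{1/M})$ for large $n$.

If $c_\xi$ is small enough and $N\le\exp(c_\xi n^{1/M})$, then $C_\xi E(x)^{c_1}\le\xi(n/N)^{1/d}$. Integrating (10) over $(K^{\rm ev})'$ and using (12),

$$
\operatorname{Reg}^{\rm ev}_N(p_n^\star)\le(1+o(1))(\gamma+2\xi)\,\Omega^{\rm ev}(\Omega/N)^{1/d}.
$$

Theorem 1 with reference point $\mathbf r^{\rm ev}$ gives $\min_p\operatorname{Reg}^{\rm ev}_N(p)\sim\gamma(\Omega^{\rm ev})^{M/d}N^{-1/d}$. Divide and rename $\xi$. ∎

### A.6 Stability and the HVFT iterates

*Proof of Proposition 1.* Put $v=1-S_p$, $v_*=1-S_{p_n^\star}$ and

$$
B=v^n-v_*^n-nv_*^{n-1}(v-v_*)\ge0 .
$$

By first-order optimality, $\int_Kv_*^{n-1}(v-v_*)=\int\Phi_\pi\,d(p_n^\star-p)\ge0$. Hence $\int_KB\le F_n(p_n^\star)-F_n(p)$.

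At a point where $v^N>e^\xi v_*^N$, the ratio $t=v_*/v$ is less than $e^{-\xi/N}$. Therefore

$$
\frac B{v^n}=\Pr\big(\operatorname{Bin}(n,1-t)\ge2\big)\ge\binom n2\big(e^{\xi/N}-1\big)^2e^{-n\xi/N}\ge\frac{(\xi n/N)^2}{4e}.
$$

Since $v^N\le v^n$, we have $v^N\le e^\xi v_*^N+11(N/(\xi n))^2B$ at every point. Integrate over $K$ or $K^{\rm ev}$. ∎

*Proof of Corollary 1.* Let $\hat p$ maximize $J(p)=F_n(p)-\alpha\,\mathrm{KL}(p\|p_0)$ over laws on $\mathcal X$, and put $L_n=n(n-1)/4$. For objectives bounded by one and step size $(L_n+\alpha)^{-1}$, Guevara et al. (2026, Appendix A.5) prove

$$
J(\hat p)-J(p^{(k)})\le(L_n+\alpha)\Big(\frac{L_n}{L_n+\alpha}\Big)^k\,\mathrm{KL}(\hat p\|p_0).
$$

We have $\mathrm{KL}(\hat p\|p_0)\le1/\alpha$, because $J(\hat p)\ge0$ and $F_n\le1$. So the right side is at most $n^2\alpha^{-1}e^{-k\alpha/n^2}\le\alpha$.

Define $\tilde p$ by drawing $y\sim p_n^\star$ and then sampling from $p_0$ conditioned on $\mathbf r\succeq y-\alpha\mathbf 1$. If $y\notin K$, it contributes no hypervolume and we first replace it by $0$. The density of $\tilde p$ relative to $p_0$ is at most $\alpha^{-a}$. Lowering all points of a set by $\alpha\mathbf 1$ loses at most $M\alpha$ of hypervolume. Hence

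$$
F_n(p^{(k)})\ge J(p^{(k)})\ge J(\tilde p)-\alpha\ge F_n(p_n^\star)-(M+1)\alpha-a\,\alpha\log(1/\alpha).
$$

For the stated $\alpha$, this gives

$$
(N/n)^2\big(F_n(p_n^\star)-F_n(p^{(k)})\big)=O(N^{-1/d}/\log N).
$$

Apply Proposition 1 with $\xi=(\log N)^{-1/4}$. ∎
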